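\documentclass[english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bigO}{\widetilde{O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\F}{\mat{F}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Determinants of polynomial matrices over arbitrary rings and in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a matrix $\F\in\R[x]^{n\times n}$ over any commutative ring $\R$, we compute
$\det\F$ in $O(n^{\omega}\M(s))$ ring operations, with no division and no zero test.
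Here $\omega>2$ is an exponent for matrix multiplication, $\M(s)$ is the cost of fast
polynomial multiplication, and $s\ge1$ is the average of given bounds on the column
degrees or on the row degrees. For a fixed number $r\ge2$ of variables, with partial
degrees at most $d_1,\dots,d_r\ge1$, the method takes $\bigO(n^{r+1}d_1\cdots d_r)$
ring operations. Over a field we lower this to $\bigO((n^{\omega}+n^{r})d_1\cdots d_r)$
by a Monte Carlo algorithm. The latter gives the characteristic polynomial of a
univariate polynomial matrix of degree $d\ge1$ in $\bigO(n^{\omega}d)$ field operations.
\end{abstract}

\maketitle

\section{Introduction}

Let $\R$ be a commutative ring with unit and let $\F=[f_{ij}]\in\R[x]^{n\times n}$,
singular or not. Suppose we are given nonnegative integers $u_i,v_j$ with
$\deg f_{ij}\le u_i+v_j$, and let $s\ge1$ be an integer with $ns\ge\sum u_i+\sum v_j$.
For instance, $s$ can be the average column degree or the average row degree, rounded up.
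We show that $\det\F$ can be computed with
\[
O(n^{\omega}\M(s))
\]
additions, subtractions and multiplications in $\R$ (Theorem~\ref{thm:main}). Here
$\omega>2$ is an exponent for matrix multiplication and $\M(s)$ is of order
$s\log s\log\log s$. The algorithm is a straight-line program depending only on the
degree bounds. Its cost is the usual bound for a single product of two $n\times n$
matrices of degree $s$.

We also treat matrices in a fixed number $r\ge2$ of variables, of degree at most
$d_i\ge1$ in $x_i$. Over any ring the determinant costs $\bigO(n^{r+1}d_1\cdots d_r)$
operations, again without divisions (Theorem~\ref{thm:ringmulti}); the notation $\bigO$
hides powers of $\log(nd_1\cdots d_r)$. Over any field it costs
\[
\bigO\bigl((n^{\omega}+n^{r})\,d_1\cdots d_r\bigr)
\]
operations with a Monte Carlo algorithm (Theorem~\ref{thm:fieldmulti}). Up to
logarithmic factors, this is the cost of one matrix product when $r=2$, and the size of
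the dense output when $r\ge3$.

For one variable over a field, Storjohann \cite{Sto03} reached $\bigO(n^{\omega}d)$ for
matrices of degree $d$ with a Las Vegas algorithm, and Giorgi, Jeannerod and Villard
\cite{GJV03} did so for generic input. Zhou and Labahn \cite{ZL14} obtained
$\bigO(n^{\omega}s)$ deterministically for all nonsingular matrices, with $s$ the average
column or row degree. Labahn, Neiger and Zhou \cite{LNZ17} replaced $ns$ by the generic
determinant bound, a refinement that our result retains (Remark~\ref{rem:generic}).
Neiger and Pernet \cite{NP21} removed the factors in $\log n$ for reduced matrices, with
a cost of $O(n^{\omega}\M(s)\log(2s))$. All of these algorithms divide in the field.

Division-free algorithms have mostly been studied for constant matrices. After the work
of Strassen \cite{Str73}, Berkowitz \cite{Ber84}, Kaltofen \cite{Kal92}, and Kaltofen and
Villard \cite{KV04}, the cost $O(n^{\omega})$ was recently attained by Villard
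\cite{Vil26}, who also reports an independent construction communicated by Giesbrecht.
Running Villard's algorithm over $\R[x]/(x^{nd+1})$ gives the determinant of a matrix of
degree $d$ in $\bigO(n^{\omega+1}d)$ operations. Tracking the degrees in $x$ does not
close the gap, since its last step then works with three variables and on the order of
$n^{3}d$ coefficients.

For several variables over a field, evaluating all variables but one leads to
$\bigO(n^{\omega+r-1}d_1\cdots d_r)$ operations. A much studied case is the
characteristic polynomial $\det(yI-\mat{A}(x))$ with $\deg\mat{A}\le d$. The best
published method known to us is the randomized one of Kaltofen and Villard \cite{KV04},
whose cost was about $n^{2.7}d$ with the matrix multiplication exponents of the time.
Theorem~\ref{thm:fieldmulti} gives $\bigO(n^{\omega}d)$.

Both of our algorithms rest on the central idea of \cite{Vil26}. One keeps a shrinking
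block of an inverse matrix, at a precision that doubles whenever the dimension is halved,
and the extra precision is obtained from a matrix fraction for the current block.
Section~\ref{sec:recursive} also takes from \cite{Vil26} the cyclic matrix, the
interleaved blocks and the lifting of a block Hankel system. What is new there is the
deformation
\[
\mat{P}=x^{2d}I-C+t\F(x),\qquad \deg\F<d,
\]
with $C$ the cyclic shift. The variable $x$ of the input now serves as the variable of
the expansion, so a third variable is avoided. The gap between the degrees $2d$ and $d$
makes the degree in $t$ grow only once in every $d$ terms, so the cost stays nearly linear
in $d$. In the algorithm over a field we drop $t$ altogether. The block is stored by its
values on a grid, and the grid is enlarged along one axis at a time. Without a deformation
a small block sees only the largest invariant factors, so the others are collected on the
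way down. This uses the fact, familiar from \cite{EGV00,Sto03}, that the $j$th largest
invariant factor accounts for at most a fraction $1/j$ of the degree of the determinant.
Random projections and fraction reconstruction are used in the manner of
\cite{KV04,Vil18}.

Section~\ref{sec:prelim} fixes the cost model and collects the tools.
Section~\ref{sec:recursive} presents the division-free algorithm, and
Section~\ref{sec:several} deals with several variables. Some open questions close the
paper.

\section{Preliminaries}\label{sec:prelim}

This section describes how operations are counted, reduces unbalanced degrees to uniform
ones, and recalls what we need about monic matrices and about matrices over a field.

\subsection{Cost model}

We fix $2<\omega\le3$ and a bilinear algorithm that multiplies $m\times m$ matrices over
the coefficient ring in $O(m^{\omega})$ operations. It is then valid over every algebra
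over that ring. With logarithms in base $2$, put
\[
\M(d)=d\,\log(2d)\,\log\log(4d).
\]
The ratio $\M(d)/d$ is nondecreasing, and $\M(ab)\le\M(a)\M(b)$ for $a,b\ge1$. By Cantor
and Kaltofen \cite{CK91}, two $m\times m$ matrices of degree less than $d$ can be
multiplied without divisions in $O(m^{\omega}\M(d))$ operations. By Kronecker
substitution, matrices of degree $O(\delta)$ in $x$ and less than $\sigma$ in $t$ can be
multiplied in $O(m^{\omega}\M(\delta\sigma))$ operations. Over a field, multipoint
evaluation and interpolation take softly linear time \cite{GG13}. The same is then true
on a product grid, one variable at a time.

\subsection{Unbalanced degrees}

The next lemma is a variant of the partial linearization of Gupta, Sarkar, Storjohann and
Valeriote \cite{GSSV12}.

\begin{lem}\label{lem:linearize}
Let $\F\in\R[x]^{n\times n}$ satisfy $\deg f_{ij}\le u_i+v_j$ with integers
$u_i,v_j\ge0$, and let $s\ge1$ be an integer with $ns\ge\sum u_i+\sum v_j$. There is a
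matrix of dimension at most $2n$ and degree less than $3s$ with the same determinant as
$\F$. Its coefficients are $0$, $\pm1$ and coefficients of $\F$, in positions determined
by the $u_i$, the $v_j$ and $s$.
\end{lem}

\begin{proof}
Call $u_i$ and $v_j$ the weights of row $i$ and column $j$. We maintain the weaker
condition $\deg f_{ij}\le u_i+v_j+s$. If $v_j\ge s$, write column $j$ as
$\mat{a}+x^{s}\mat{b}$ with $\deg\mat{a}<s$. Replace that column by $\mat{a}$ and append
$\mat{b}$ as a new column. Then append a row with $-x^{s}$ in position $j$, with $1$ in
the last position, and with zeros elsewhere. Adding $x^{s}$ times the last column to
column $j$ shows that the determinant has not changed.

Give weight $0$ to column $j$ and to the new row, and weight $v_j-s$ to the new column.
The condition still holds and the total weight has dropped by $s$. Rows of weight at least
$s$ are treated in the same way. After at most $n$ steps all weights are less than $s$.
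\end{proof}

\begin{rem}\label{rem:generic}
Let $d_{ij}\ge0$ be bounds on the degrees of the entries. By Egerv\'ary's theorem
\cite{Ege31}, the least value of $\sum u_i+\sum v_j$ subject to $u_i+v_j\ge d_{ij}$ is
$\max_{\pi}\sum_i d_{i,\pi(i)}$, the maximum being over all permutations. This is the
generic determinant bound of \cite{GSSV12,LNZ17}. Weights within a factor $2$ of the
optimum are easy to find: repeatedly take a largest remaining $d_{ij}$, set
$u_i=v_j=d_{ij}$, and delete row $i$ and column $j$.
\end{rem}

\subsection{Monic matrices}

Let $S$ be a commutative ring. For $\mat{A}\in S[x]^{n\times n}$ we write $\coker\mat{A}$
for the $S[x]$-module $S[x]^{n}/\mat{A}S[x]^{n}$. The matrix $\mat{A}$ is \emph{monic} of
degree $e$ if $\deg(\mat{A}-x^{e}I)<e$. In that case $\mat{A}$ is invertible over the ring
$S((x^{-1}))$ of Laurent series. Division with remainder shows that $\coker\mat{A}$ is
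free over $S$, with basis the vectors $x^{a}\mat{e}_j$ for $0\le a<e$, where the
$\mat{e}_j$ are the unit vectors. In this basis multiplication by $x$ is given by the
block companion matrix of $\mat{A}$, whose characteristic polynomial is $\det\mat{A}$.
This gives the following standard fact.

\begin{lem}\label{lem:monic}
Two monic matrices over $S[x]$ with isomorphic cokernels have the same determinant.
\end{lem}

\subsection{Matrices over a field}\label{sec:field}

The material of this subsection is used only in Section~\ref{sec:several}. Let $\K$ be a
field. A matrix over $\K[z]$ is \emph{column reduced} if the leading coefficient vectors
of its columns are linearly independent. A nonsingular matrix is column reduced exactly
when its column degrees sum to the degree of its determinant. If $\mat{B}$ is column
reduced, then a vector $\mat{B}\mat{p}$ of degree at most $\delta$ involves only columns
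of $\mat{B}$ of degree at most $\delta$ \cite[Section 6.3]{Kai80}.

Let $\F\in\K[x_1,\dots,x_r]^{n\times n}$ be nonsingular. Localizing at an irreducible
polynomial $\pi$ gives a discrete valuation ring, over which $\F$ is equivalent to
$\diag(\pi^{a_1},\dots,\pi^{a_n})$ with $a_1\ge\dots\ge a_n\ge0$. The \emph{invariant
factors} of $\F$ are the polynomials $\varphi_j=\prod_{\pi}\pi^{a_j(\pi)}$, defined up to
nonzero constants. They are numbered so that $\varphi_{j+1}$ divides $\varphi_j$. The
product $\Phi_j=\varphi_1\cdots\varphi_j$ is the least common denominator of the
$j\times j$ minors of $\F^{-1}$, and $\Phi_n$ is $\det\F$ up to a constant. Since
$\varphi_j^{\,j}$ divides $\det\F$, we have
\begin{equation}\label{eq:degphi}
\deg_{x_i}\varphi_j\le\frac{n}{j}\deg_{x_i}\F .
\end{equation}
In one variable, the invariant factors of a submodule divide those of the module. So a
submodule of $\coker\F$ with $j$ generators is isomorphic to $\coker\mat{B}$, where
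$\mat{B}$ is a basis of the relations among the generators and $\det\mat{B}$ divides
$\Phi_j$.

We use two deterministic algorithms.

\begin{thm}[\cite{JNSV17}]\label{thm:interp}
Given $\sigma\ge m$ points $a_c\in\K$, not necessarily distinct, and rows
$w_c\in\K^{1\times m}$, a column reduced basis of the module of all
$\mat{p}\in\K[z]^{m}$ with $w_c\,\mat{p}(a_c)=0$ for every $c$ can be computed in
$\bigO(m^{\omega-1}\sigma)$ operations.
\end{thm}

\begin{thm}[{\cite[Proposition 3.3]{LNZ17}}]\label{thm:diag}
Given a nonsingular $\mat{D}\in\K[z]^{m\times m}$ of degree at most $\delta\ge1$, the
diagonal entries of an upper triangular matrix $\mat{D}\mat{U}$, with $\mat{U}$
unimodular, can be computed in $\bigO(m^{\omega}\delta)$ operations.
\end{thm}

The second result is stated in \cite{LNZ17} for lower triangular forms. Reversing the
order of the rows and columns gives the version above. We also need a special case of a
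theorem of Rosenbrock \cite{Ros70}, and we recall its proof.

\begin{lem}\label{lem:rosenbrock}
Let $\psi_1,\dots,\psi_m\in\K[z]$ be nonzero, with degrees summing to $\nu$. There is a
nonsingular column reduced matrix $\mat{B}$ of degree at most $\lceil\nu/m\rceil$ with
$\coker\mat{B}\cong\bigoplus_j\K[z]/(\psi_j)$.
\end{lem}

\begin{proof}
Start from $\mat{B}=\diag(\psi_j)$. Suppose two of the column degrees $c_j$ differ by at
least $2$, say $c_1\ge c_2+2$. By constant row operations make the leading coefficient
matrix equal to $I$, and then add $z$ times row $2$ to row $1$. Column $2$ now has degree
$c_2+1$ and leading vector $\mat{e}_1$. No other column has gained in degree, and the
coefficient of $z^{c_1}$ in column $1$ is $\alpha\mat{e}_1$ for some $\alpha\in\K$.
Subtracting $\alpha z^{c_1-c_2-1}$ times column $2$ lowers the degree of column $1$ to at
most $c_1-1$.

The column degrees now sum to at most $\nu=\deg\det\mat{B}$. Hence $\mat{B}$ is again
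column reduced, with $(c_1,c_2)$ replaced by $(c_1-1,c_2+1)$. As $\sum c_j^2$ decreases,
the process ends with degrees differing by at most $1$.
\end{proof}

\section{Recursive Computation}\label{sec:recursive}

Until Theorem~\ref{thm:main} we assume that $n$ is a power of two and that
$\F\in\R[x]^{n\times n}$ has degree less than $d$, with $d\ge1$. In this section rows and
columns are numbered from $0$. Let $C$ be the cyclic shift,
$C\mat{e}_j=\mat{e}_{j+1}$ with indices modulo $n$, and put
\begin{equation}\label{eq:P}
\mat{P}=x^{2d}I-C+t\F\in\R[t][x]^{n\times n}.
\end{equation}
The coefficient of $t^{n}$ in $\det\mat{P}$ is $\det\F$. We shall pass from $\mat{P}$ to
monic matrices of dimensions $n/2,n/4,\dots,1$, all with determinant $\det\mat{P}$. Their
coefficients are power series in $t$, and computing each of them modulo $t^{n+1}$ would be
too expensive. It turns out that the matrix of dimension $n/k$ is needed only modulo
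$t^{8k}$.

\subsection{Blocks of the inverse}

For $k=1,2,4,\dots,n$ we write $m=n/k$ and $\delta=2kd$. Let $\mat{H}_k$ be the
$m\times m$ submatrix of $\mat{P}^{-1}$ with rows $k-1,2k-1,\dots,n-1$ and columns
$0,k,\dots,n-k$. Then $\mat{H}_1=\mat{P}^{-1}$, and $\mat{H}_{2k}$ consists of the odd
rows and even columns of $\mat{H}_k$. We expand
\[
\mat{H}_k=\sum_{l\ge1}h_l\,x^{-l},\qquad h_l\in\R[t]^{m\times m},
\]
leaving the dependence of $h_l$ on $k$ implicit.

\begin{lem}\label{lem:series}
The coefficients $h_l$ have the following properties.
\begin{enumerate}
\item $\deg_t h_l<l/d$ for every $l$.
\item At $t=0$ we have $h_{\delta}=I$, and $h_l=0$ for all other $l<2\delta$.
\item For $k=1$ we have $\sum_{l\le2\delta}h_lx^{-l}=x^{-2d}I+x^{-4d}(C-t\F)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the expansion
\begin{equation}\label{eq:neumann}
\mat{P}^{-1}=\sum_{j\ge0}x^{-2d(j+1)}(C-t\F)^{j}.
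\end{equation}
The power $t^{a}$ occurs only in terms with $j\ge a$. Its coefficient therefore has degree
at most $-2d(a+1)+a(d-1)<-ad$ in $x$, which proves (1).

At $t=0$ the $j$th term is $x^{-2d(j+1)}C^{j}$. The selected submatrix of $C^{j}$ is zero
unless $k$ divides $j+1$, and it is $I$ for $j=k-1$. This proves (2).

For $j\ge2$ the $j$th term has degree at most $-2d-j(d+1)<-4d$ in $x$, which proves (3).
\end{proof}

\begin{lem}\label{lem:denominator}
For each $k$ there is a matrix $\mat{D}_k\in\R[[t]][x]^{m\times m}$, monic of degree
$\delta$ in $x$, such that $\mat{H}_k\mat{D}_k$ is a polynomial in $x$ and
$\det\mat{D}_k=\det\mat{P}$.
\end{lem}

\begin{proof}
Let $S=\R[[t]]$ and $V=\coker\mat{P}$ over $S[x]$. This module is free over $S$, with
basis the $2nd$ vectors $x^{a}\mat{e}_j$ for $0\le a<2d$. Consider the $m\delta=2nd$
elements
\begin{equation}\label{eq:basis}
x^{c}\mat{e}_{bk},\qquad 0\le c<\delta,\quad 0\le b<m .
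\end{equation}
In $V/tV$ we have $x^{2d}\mat{e}_j=\mat{e}_{j+1}$, and so
$x^{2dq+a}\mat{e}_{bk}=x^{a}\mat{e}_{bk+q}$. The coordinate matrix of the elements
\eqref{eq:basis} is thus a permutation matrix modulo $t$. It is invertible over $S$, so
these elements form a basis of $V$.

Let $E$ be the $n\times m$ matrix with columns $\mat{e}_{bk}$. Expressing each
$x^{\delta}\mat{e}_{bk}$ in the new basis gives a monic $\mat{D}_k$ of degree $\delta$ and
a matrix $\mat{W}$ over $S[x]$ with $E\mat{D}_k=\mat{P}\mat{W}$. Then
$\mat{H}_k\mat{D}_k$ consists of rows of $\mat{P}^{-1}E\mat{D}_k=\mat{W}$, so it is a
polynomial in $x$. Multiplication by $E$ induces an $S[x]$-linear map from
$\coker\mat{D}_k$ to $V$. It sends an $S$-basis to an $S$-basis, so it is an isomorphism,
and Lemma~\ref{lem:monic} applies.
\end{proof}

\subsection{Doubling the precision}

The first $2\delta$ coefficients of $\mat{H}_k$ determine $\mat{D}_k$, and $\mat{D}_k$ in
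turn gives the next $2\delta$ coefficients. The two computations are those of
\cite[Section 4]{Vil26}. For our matrix $\mat{P}$ they can be done at a precision in $t$
that does not depend on $d$.

\begin{lem}\label{lem:solve}
From $h_1,\dots,h_{2\delta}$ one can compute $\mat{D}_k$ modulo $t^{8k}$ by a
straight-line program with $O(m^{\omega}\M(k^{2}d)\log(2k))$ ring operations.
\end{lem}

\begin{proof}
Write $\mat{D}_k=x^{\delta}I+\sum_{j<\delta}D_jx^{j}$. The coefficients of
$x^{-1},\dots,x^{-\delta}$ in $\mat{H}_k\mat{D}_k$ vanish, that is,
\begin{equation}\label{eq:hankel}
\sum_{j=0}^{\delta-1}h_{i+j}D_j=-h_{i+\delta},\qquad 1\le i\le\delta .
\end{equation}
Let $\mathcal{H}=[h_{i+j}]$ be the matrix of this system. By Lemma~\ref{lem:series}(2),
its value at $t=0$ is the block reversal permutation. The system therefore has a unique
solution modulo every power of $t$.

We solve $\mathcal{H}U=B$ modulo $t^{\sigma}$, for $\sigma$ a power of two and $B$ with
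$m$ columns, as follows. If $\sigma=1$, reverse the blocks of $B$. Otherwise find the
solution $U_0$ modulo $t^{\sigma/2}$ and form the residual $B-\mathcal{H}U_0$ modulo
$t^{\sigma}$. It has the form $t^{\sigma/2}B_1$, and $B_1$ is read off from its upper
coefficients. Solve $\mathcal{H}U_1=B_1$ modulo $t^{\sigma/2}$ and return
$U_0+t^{\sigma/2}U_1$.

Since $\mathcal{H}$ is block Hankel, $\mathcal{H}U_0$ modulo $t^{\sigma}$ is part of one
product of $m\times m$ matrices of degree $O(\delta)$ in $x$ and less than $\sigma$ in
$t$. The cost thus satisfies $g(\sigma)\le2g(\sigma/2)+O(m^{\omega}\M(\delta\sigma))$,
whence $g(\sigma)=O(m^{\omega}\M(\delta\sigma)\log(2\sigma))$. Take $\sigma=8k$.
\end{proof}

\begin{lem}\label{lem:extend}
From $h_1,\dots,h_{\delta}$ and $\mat{D}_k$ modulo $t^{8k}$ one can compute
$h_1,\dots,h_{4\delta}$ exactly, by a straight-line program with
$O(m^{\omega}\M(k^{2}d))$ ring operations.
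\end{lem}

\begin{proof}
We work modulo $t^{8k}$. The polynomial $\mat{N}=\mat{H}_k\mat{D}_k$ is the polynomial
part of $(\sum_{l\le\delta}h_lx^{-l})\mat{D}_k$, so one product gives it. The matrix
$x^{-\delta}\mat{D}_k$ is a polynomial in $x^{-1}$ with constant term $I$. Newton's
iteration $\mat{Z}\mapsto\mat{Z}(2I-x^{-\delta}\mat{D}_k\mat{Z})$, started at $I$, inverts
it modulo $x^{-4\delta}$ without divisions. The precisions double, so the total cost is
$O(m^{\omega}\M(\delta k))$. One more product gives the first $4\delta$ coefficients of
$\mat{H}_k=\mat{N}\mat{D}_k^{-1}$ modulo $t^{8k}$. By Lemma~\ref{lem:series}(1) these have
degree less than $4\delta/d=8k$ in $t$, so the truncation loses nothing.
\end{proof}

Deleting rows and columns now gives the first $4\delta$ coefficients of $\mat{H}_{2k}$,
which is what Lemma~\ref{lem:solve} needs for $2k$. The procedure is summarized in
Algorithm~\ref{alg:ring}.

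\begin{algorithm}[t]
\caption{RingDeterminant$(\F)$}\label{alg:ring}
\begin{algorithmic}[1]
\REQUIRE $\F\in\R[x]^{n\times n}$ of degree less than $d$, with $n$ a power of two.
\ENSURE $\det\F$.
\STATE Let $h_1,\dots,h_{4d}$ be the coefficients of $x^{-2d}I+x^{-4d}(C-t\F)$.
\FOR{$k=1,2,4,\dots,n$, with $\delta=2kd$}
\STATE Solve \eqref{eq:hankel} to obtain $\mat{D}_k$ modulo $t^{8k}$.
\STATE \textbf{if} $k=n$ \textbf{then return} the coefficient of $t^{n}$ in $\mat{D}_n$.
\STATE Compute $h_1,\dots,h_{4\delta}$ by Lemma~\ref{lem:extend}.
\STATE Keep only the odd rows and even columns of each $h_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
Take $\R=\mathbb{Z}/6\mathbb{Z}$, $n=d=2$ and
\[
\F=\begin{bmatrix}2x&3\\3x&2\end{bmatrix},\qquad
\mat{P}=\begin{bmatrix}x^{4}+2tx&3t-1\\3tx-1&x^{4}+2t\end{bmatrix}.
\]
Every entry of $\F$ is a zero divisor. The pass with $k=1$ finds $\mat{D}_1=\mat{P}$ and
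produces sixteen coefficients of the lower left entry of $\mat{P}^{-1}$:
\[
\mat{H}_2=3tx^{-7}+x^{-8}+4tx^{-11}+4tx^{-12}+(t^{2}+3t^{3})x^{-14}+4t^{2}x^{-15}
+(1+3t+4t^{2})x^{-16}+\cdots .
\]
For $k=2$ the system \eqref{eq:hankel} has eight equations, and its solution is
\[
\mat{D}_2=x^{8}-1+(2x^{5}+2x^{4}+3x+3)\,t+x\,t^{2}.
\]
The coefficient of $t^{2}$ is $x$, in agreement with $\det\F=4x-9x=x$. \qed
\end{example}

\subsection{Computational cost}

\begin{thm}\label{thm:main}
Let $\R$ be a commutative ring, let $u_1,\dots,u_n,v_1,\dots,v_n$ be nonnegative integers,
and let $s\ge1$ be an integer with $ns\ge\sum u_i+\sum v_j$. There is a straight-line
program with $O(n^{\omega}\M(s))$ additions, subtractions and multiplications that
computes the determinant of every $\F\in\R[x]^{n\times n}$ with $\deg f_{ij}\le u_i+v_j$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:linearize}, and add an identity block to make the dimension a power
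of two. The dimension grows by a factor less than $4$, and the degree is less than $d=3s$.
It remains to analyse Algorithm~\ref{alg:ring}.

At the start of pass $k$, the matrices $h_1,\dots,h_{2\delta}$ are the exact coefficients
of $\mat{H}_k$. This holds for $k=1$ by Lemma~\ref{lem:series}(3), and it is preserved by
Lemmas~\ref{lem:solve} and~\ref{lem:extend}. For $k=n$ the matrix $\mat{D}_n$ is
$1\times1$, so it equals $\det\mat{P}$ by Lemma~\ref{lem:denominator}. It is known modulo
$t^{8n}$, and its coefficient of $t^{n}$ is $\det\F$.

No step divides or branches on a ring element. The total cost is of order
\[
\sum_{k=1,2,4,\dots,n}\Bigl(\frac{n}{k}\Bigr)^{\omega}\M(k^{2}d)\log(2k)
\;\le\;n^{\omega}\M(d)\sum_{k=1,2,4,\dots}\frac{\M(k^{2})\log(2k)}{k^{\omega}},
\]
and the last series converges because $\omega>2$.
\end{proof}

\begin{rem}
A straight-line program for the determinant cannot be much shorter than the best one for
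the product, as was observed in \cite{GJV03}. For $n\times n$ matrices $\mat{A},\mat{B}$
of degree $d$ and $\mat{Z}$ of degree $2d$, we have
\[
\det\begin{bmatrix}I&\mat{A}&0\\0&I&\mat{B}\\\mat{Z}&0&I\end{bmatrix}
=\det(I+\mat{Z}\mat{A}\mat{B}).
\]
Differentiate the coefficient of $x^{2d}$ with respect to the coefficients of $\mat{Z}$,
at $\mat{Z}=0$. The results are the coefficients of $\mat{A}\mat{B}$. By the theorem of
Baur and Strassen \cite{BS83}, a program of length $L$ for this determinant gives one of
length $O(L)$ for $\mat{A}\mat{B}$.
\end{rem}

\section{Several Variables}\label{sec:several}

From now on $r\ge2$ is fixed, and $\F$ is an $n\times n$ matrix of polynomials in
$x_1,\dots,x_r$ with $\deg_{x_i}\F\le d_i$ and $d_i\ge1$. We write $\Delta=d_1\cdots d_r$.
After adding an identity block, we may assume that $n$ is a power of two. As before, $k$
runs through $1,2,4,\dots,n$ and $m=n/k$.

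\subsection{Coefficients in a ring}

Algorithm~\ref{alg:ring} needs only one change, a truncation in the other variables.

\begin{thm}\label{thm:ringmulti}
Over any commutative ring $\R$, and for fixed $r\ge2$, the determinant of an $n\times n$
matrix of degree at most $d_i\ge1$ in each $x_i$ is computed by a division-free
straight-line program with $\bigO(n^{r+1}\Delta)$ operations.
\end{thm}

\begin{proof}
Use Algorithm~\ref{alg:ring} over $\R[x_2,\dots,x_r]$, with $x=x_1$ and $d=d_1+1$. In pass
$k$, compute modulo $x_i^{8kd_i}$ for each $i\ge2$. By \eqref{eq:neumann}, the coefficient
of $t^{a}$ in $h_l$ has degree at most $ad_i$ in $x_i$, and $a<8k$ when $l\le4\delta$. So
the $h_l$ are still obtained exactly. The same holds for $\det\F$ in the last pass.

An operation in the truncated ring costs $\bigO(k^{r-1}d_2\cdots d_r)$ operations in $\R$.
Hence pass $k$ costs $\bigO((n/k)^{\omega}k^{r+1}\Delta)$, and $r+1\ge\omega$.
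\end{proof}

\subsection{Random projections and grids}

The exponent $r+1$ counts the variable $t$. Over a field $\K$ we can do without $t$ by
making random choices. Assume for now that $\F$ is nonsingular, with invariant factors
$\varphi_j$ and products $\Phi_j$ as in Section~\ref{sec:field}. Choose the following
independently and uniformly from a finite set $\Sigma\subseteq\K$:
\begin{itemize}
\item the coefficients of two $n\times n$ matrices $\mat{X},\mat{Y}$ of degree at most
$d_i$ in each $x_i$;
\item points $a_{i,l}$ for $1\le i\le r$ and $0\le l\le8nd_i$.
\end{itemize}
Let $\mat{X}_j$ and $\mat{Y}_j$ consist of the first $j$ columns of $\mat{X}$ and
$\mat{Y}$. For $1\le j\le n$ and $k=1,2,4,\dots,2n$, put
\[
\mat{G}_j=\mat{X}_j^{T}\F^{-1}\mat{Y}_j,\qquad
\Gamma_k=\prod_{i=1}^{r}\{a_{i,0},\dots,a_{i,4kd_i}\}.
\]
Thus $\mat{G}_j$ is the leading $j\times j$ block of $\mat{G}_n$. By a \emph{line in
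direction $i$} we mean a line through a point of $\Gamma_{2n}$ on which only $x_i$ varies.
Restriction to a line $\ell$ is written $|_{\ell}$, and the variable on the line is called
$z$.

A \emph{right fraction of degree at most $\delta$} for a rational matrix is a
representation $\mat{N}\mat{D}^{-1}$, with $\mat{N}$ and $\mat{D}$ polynomial matrices of
degree at most $\delta$. Left fractions are defined in the same way.

\begin{defn}\label{def:good}
The random choice is \emph{good} if the following hold.
\begin{enumerate}
\item For each $i$ the points $a_{i,l}$ are distinct, and $\det\F$ has no zero on
$\Gamma_{2n}$.
\item For each line $\ell$ in direction $i$ and each $m=n/k$, the matrix
$\mat{G}_m|_{\ell}$ has a right and a left fraction of degree at most $2kd_i$.
\item For each line $\ell$ and each $j$, the denominator of $\det\mat{G}_j|_{\ell}$ in
lowest terms is $\Phi_j|_{\ell}$, up to a constant.
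\end{enumerate}
\end{defn}

Condition (2) will follow from a univariate lemma. It is a form, for polynomial
projections, of a property of block Krylov sequences used in \cite{KV04}.

\begin{lem}\label{lem:fraction}
Let $\mat{A}\in\K[z]^{n\times n}$ have degree at most $d\ge1$, with $\mat{A}(a)$
nonsingular for some $a\in\K$, and let $n=mk$. Consider matrices
$\mat{Y}\in\K[z]^{n\times m}$ of degree at most $d$. There is a nonzero polynomial $\rho$
of degree at most $nd$ in the coefficients of $\mat{Y}$ such that, whenever
$\rho(\mat{Y})\ne0$, the matrix $\mat{A}^{-1}\mat{Y}$ has a right fraction of degree at
most $kd$.
\end{lem}

\begin{proof}
Replace $\mat{A}(z)$ and $\mat{Y}(z)$ by $z^{d}\mat{A}(a+1/z)$ and $z^{d}\mat{Y}(a+1/z)$.
This is an invertible linear change of the coefficients of $\mat{Y}$. A fraction of degree
at most $kd$ for the new matrices gives one for the old, by substituting $1/(z-a)$ for $z$
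and multiplying numerator and denominator by $(z-a)^{kd}$. We may therefore assume that
the coefficient of $z^{d}$ in $\mat{A}$ is invertible. Then $V=\coker\mat{A}$ has
dimension $nd$ over $\K$, and each of its elements has a representative of degree less
than $d$.

Let $\psi_1,\dots,\psi_m$ be the $m$ largest invariant factors of $\mat{A}$, and let
$\nu\le nd$ be the sum of their degrees. A submodule of $V$ with $m$ generators has
dimension at most $\nu$. Take $\mat{B}$ from Lemma~\ref{lem:rosenbrock}. Then
$\coker\mat{B}$ has dimension $\nu$ and embeds in $V$. Since $\mat{B}$ is column reduced
of degree at most $kd$, the vectors $z^{c}\mat{e}_j$ with $0\le c<kd$ span
$\coker\mat{B}$.

Hence for at least one $\mat{Y}$, with columns $\mat{y}_j$, the classes of the
$z^{c}\mat{y}_j$ with $0\le c<kd$ span a subspace of $V$ of dimension $\nu$. The
coordinates of these classes are linear in the coefficients of $\mat{Y}$. Let $\rho$ be a
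$\nu\times\nu$ minor of the coordinate matrix that is not identically zero.

If $\rho(\mat{Y})\ne0$, these classes span the whole submodule generated by the
$\mat{y}_j$. In particular their span contains every $z^{kd}\mat{y}_j$. This gives
$\mat{Y}\mat{D}=\mat{A}\mat{W}$, with $\mat{D}$ monic of degree $kd$ and $\mat{W}$
polynomial. Finally $\deg\mat{W}=\deg(\mat{A}\mat{W})-d\le kd$, and
$\mat{A}^{-1}\mat{Y}=\mat{W}\mat{D}^{-1}$.
\end{proof}

\begin{lem}\label{lem:good}
Let $\gamma=\prod_i(8nd_i+1)$. The random choice is good with probability at least
$1-c\gamma^{4}/|\Sigma|$, where $c$ depends only on $r$.
\end{lem}

\begin{proof}
We use the Schwartz--Zippel bound \cite[Lemma 6.44]{GG13}. There are at most $r\gamma$
lines, and every minor of $\F$, $\mat{X}$ or $\mat{Y}$ has total degree at most $\gamma$
in $x_1,\dots,x_r$. Condition (1) fails with probability $O(\gamma^{2})/|\Sigma|$.

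For (2), fix points satisfying (1), a line $\ell$ in direction $i$, and $m=n/k$. The
coefficients of $\mat{Y}_m|_{\ell}$ are the image of those of $\mat{Y}$ under a surjective
linear map. By Lemma~\ref{lem:fraction}, the matrix $(\F^{-1}\mat{Y}_m)|_{\ell}$ has a
right fraction of degree at most $kd_i$, except with probability at most
$\gamma/|\Sigma|$. Multiplying its numerator by $\mat{X}_m^{T}|_{\ell}$ gives a right
fraction for $\mat{G}_m|_{\ell}$ of degree at most $2kd_i$. Transposition gives the left
fraction. Over all lines and all $m$, the probability of failure is
$O(\gamma^{3})/|\Sigma|$.

For (3), regard the coefficients of $\mat{X}$ and $\mat{Y}$ as indeterminates. By the
Cauchy--Binet formula, $p_j=\Phi_j\det\mat{G}_j$ is a polynomial, and its total degree is
$O(\gamma)$. It is coprime to $\Phi_j$. Indeed, a common irreducible factor would lie in
$\K[x_1,\dots,x_r]$. Specializing $\mat{X}_j$ and $\mat{Y}_j$ to columns of $I$, we would
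find that it divides $\Phi_j$ times every $j\times j$ minor of $\F^{-1}$. This contradicts
the minimality of the common denominator $\Phi_j$.

Consider a line $\ell$ in direction $i$. If $\Phi_j$ does not involve $x_i$, then (3)
follows from (1). Otherwise the resultant of $p_j$ and $\Phi_j$ with respect to $x_i$ is a
nonzero polynomial of degree $O(\gamma^{2})$, and it lies in the ideal $(p_j,\Phi_j)$. Its
variables are the coefficients of $\mat{X},\mat{Y}$ and the fixed coordinates of $\ell$,
which are chosen independently. When it does not vanish, $p_j|_{\ell}$ and
$\Phi_j|_{\ell}$ are coprime. There are $O(\gamma^{2})$ pairs $(\ell,j)$, which gives the
stated bound.
\end{proof}

\subsection{Computing along a line}

The next lemma takes the place of Lemmas~\ref{lem:solve} and~\ref{lem:extend}. It uses
only univariate computations over $\K$.

\begin{lem}\label{lem:line}
Suppose the choice is good, and let $\ell$ be a line in direction $i$. From the values of
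$\mat{G}_m|_{\ell}$ at $a_{i,0},\dots,a_{i,4kd_i}$ one can compute, in
$\bigO(m^{\omega}kd_i)$ operations,
\begin{enumerate}
\item the polynomials $\varphi_1|_{\ell},\dots,\varphi_m|_{\ell}$, each up to a nonzero
constant;
\item the values of $\mat{G}_m|_{\ell}$ at $a_{i,0},\dots,a_{i,8kd_i}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\mat{G}=\mat{G}_m|_{\ell}$, $\mat{A}=\F|_{\ell}$ and $\delta=2kd_i$. Let
$\mathcal{I}$ be the module of pairs $(\mat{q},\mat{p})\in\K[z]^{2m}$ with
$\mat{q}(a)=\mat{G}(a)\mat{p}(a)$ at the $2\delta+1$ given points. Let
$\mathcal{K}\subseteq\mathcal{I}$ be the submodule defined by $\mat{q}=\mat{G}\mat{p}$,
which has rank $m$. Theorem~\ref{thm:interp} gives a column reduced basis of $\mathcal{I}$
in $\bigO(m^{\omega}\delta)$ operations.

Take a left fraction $\mat{G}=\mat{D}_L^{-1}\mat{N}_L$ of degree at most $\delta$. If
$(\mat{q},\mat{p})\in\mathcal{I}$ has degree at most $\delta$, then
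$\mat{D}_L\mat{q}-\mat{N}_L\mat{p}$ has degree at most $2\delta$ and vanishes at
$2\delta+1$ points. So it is zero, and $(\mat{q},\mat{p})\in\mathcal{K}$. A right fraction
of degree at most $\delta$ supplies $m$ independent vectors of this kind. Therefore exactly
$m$ columns of the reduced basis have degree at most $\delta$, and they lie in
$\mathcal{K}$. They are part of a basis of $\mathcal{I}$ and span $\mathcal{K}$ over
$\K(z)$, so they form a basis of $\mathcal{K}$. Call their upper and lower halves
$\mat{N}$ and $\mat{D}$. Then $\mat{G}=\mat{N}\mat{D}^{-1}$, and $\mat{D}$ is a basis of
the module of all $\mat{p}\in\K[z]^{m}$ for which $\mat{G}\mat{p}$ is polynomial.

Let $\mat{T}=\mat{D}\mat{U}$ be upper triangular with $\mat{U}$ unimodular, and let
$\mat{T}_j$ be its leading $j\times j$ block. The columns of $\mat{T}_j$ are a basis of
\[
\mathcal{D}_j=\{\mat{p}\in\K[z]^{j}\;:\;
(\mat{X}_m^{T}\F^{-1}\mat{Y}_j)|_{\ell}\,\mat{p}\text{ is polynomial}\}.
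\]
We claim that $\det\mat{T}_j$ equals $\Phi_j|_{\ell}$ up to a constant. On the one hand,
$\mat{G}_j|_{\ell}\,\mat{T}_j$ is polynomial, so $\Phi_j|_{\ell}$ divides $\det\mat{T}_j$
by Definition~\ref{def:good}(3). On the other hand, $\mathcal{D}_j$ contains all relations
among the columns of $\mat{Y}_j|_{\ell}$ in $\coker\mat{A}$. By Section~\ref{sec:field},
$\det\mat{T}_j$ then divides the least common denominator of the $j\times j$ minors of
$\mat{A}^{-1}$, and that denominator divides $\Phi_j|_{\ell}$. The claim follows.

The diagonal entries of $\mat{T}$ are thus the $\varphi_j|_{\ell}$ up to constants, and
Theorem~\ref{thm:diag} computes them. Moreover $\det\mat{D}$ divides $\det\mat{A}$, so
$\mat{D}(a_{i,l})$ is invertible for every $l$. Evaluating $\mat{N}$ and $\mat{D}$ at
$O(\delta)$ points and forming the quotients costs $\bigO(m^{\omega}\delta)$.
\end{proof}

Algorithm~\ref{alg:field} applies this lemma in each direction in turn. We write
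$o=(a_{1,0},\dots,a_{r,0})$.

\begin{algorithm}[t]
\caption{FieldDeterminant$(\F)$}\label{alg:field}
\begin{algorithmic}[1]
\REQUIRE $\F\in\K[x_1,\dots,x_r]^{n\times n}$ with $\deg_{x_i}\F\le d_i$, and $n$ a power
of two.
\ENSURE $\det\F$, with high probability.
\STATE Choose $\mat{X}$, $\mat{Y}$ and the $a_{i,l}$ at random.
\textbf{if} $\det\F(o)=0$ \textbf{then return} $0$.
\STATE Compute the values of $\mat{G}_n$ on $\Gamma:=\Gamma_1$.
\FOR{$k=1,2,4,\dots,n$, with $m=n/k$}
\FOR{$i=1,\dots,r$}
\STATE Apply Lemma~\ref{lem:line} to every line in direction $i$ that meets $\Gamma$.
\STATE Enlarge the $i$th factor of $\Gamma$ to $\{a_{i,0},\dots,a_{i,8kd_i}\}$.
\ENDFOR
\STATE For $m/2<j\le m$, interpolate $\varphi_j/\varphi_j(o)$ from its values on
$\Gamma_k$.\label{step:interp}
\STATE If $k<n$, keep only the leading block $\mat{G}_{m/2}$ at each point of
$\Gamma=\Gamma_{2k}$.
\ENDFOR
\STATE \textbf{return} $\det\F(o)\prod_{j=1}^{n}\varphi_j/\varphi_j(o)$.
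\end{algorithmic}
\end{algorithm}

\subsection{Computational cost}

\begin{thm}\label{thm:fieldmulti}
Let $\K$ be a field and let $r\ge2$ be fixed. There is a Monte Carlo algorithm which,
given $\F\in\K[x_1,\dots,x_r]^{n\times n}$ of degree at most $d_i\ge1$ in each $x_i$,
returns $\det\F$ with probability at least $3/4$ and uses
$\bigO((n^{\omega}+n^{r})\,d_1\cdots d_r)$ field operations. In particular, the
characteristic polynomial of a matrix in $\K[x]^{n\times n}$ of degree at most $d\ge1$ can
be computed, with the same probability, in $\bigO(n^{\omega}d)$ field operations.
\end{thm}

\begin{proof}
Take $|\Sigma|\ge8c\gamma^{4}$. If $\K$ is too small, work in an extension of degree
$O(\log\gamma)$. Such an extension is found with probability at least $7/8$ in
polylogarithmic time \cite[Section 14.9]{GG13}, and using it multiplies the cost by a
polylogarithmic factor.

If $\F$ is singular, Algorithm~\ref{alg:field} returns $0$. Otherwise the choice is good
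with probability at least $7/8$, by Lemma~\ref{lem:good}, and we assume that it is. For
other choices we stop, with an arbitrary answer, when a step is undefined or the cost bound
below is exceeded.

By Lemma~\ref{lem:line} and induction, pass $k$ starts with the values of $\mat{G}_m$ on
$\Gamma_k$ and produces its values on $\Gamma_{2k}$. It also gives $\varphi_j|_{\ell}$, up
to a constant, for every $j\le m$ and every line $\ell$ meeting $\Gamma_k$. Since
$\varphi_j$ divides $\det\F$, it has no zero on $\Gamma_k$. We therefore obtain the ratio
of the values of $\varphi_j$ at any two points of $\Gamma_k$ on a common line. Every point
of $\Gamma_k$ is reached from $o$ by changing one coordinate at a time, so we obtain the
values of $\varphi_j/\varphi_j(o)$ on all of $\Gamma_k$.

For $j>m/2$, inequality \eqref{eq:degphi} gives $\deg_{x_i}\varphi_j<2kd_i$. Hence
Step~\ref{step:interp} recovers $\varphi_j/\varphi_j(o)$. Each $j$ is treated in exactly
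one pass. The output is a constant multiple of $\det\F$ with the right nonzero value at
$o$, so it equals $\det\F$.

We now count operations. The grid $\Gamma_1$ has $O(\Delta)$ points, so the first two steps
cost $\bigO(n^{\omega}\Delta)$. In pass $k$ there are $O(k^{r-1}\Delta/d_i)$ lines in
direction $i$, each costing $\bigO(m^{\omega}kd_i)$. Step~\ref{step:interp}, including the
evaluation of the $\varphi_j|_{\ell}$, costs $\bigO(mk^{r}\Delta)$. Pass $k$ thus costs
\[
\bigO\bigl((n/k)^{\omega}k^{r}\Delta\bigr)\subseteq\bigO\bigl((n^{\omega}+n^{r})\Delta\bigr),
\]
and there are $1+\log n$ passes.

The final product is computed along a balanced binary tree. At each level of the tree there
are at most $n$ polynomials. Their degrees in $x_1$ sum to at most $nd_1$, and their
degrees in $x_i$ are at most $nd_i$. So each level costs $\bigO(n^{r}\Delta)$.

For the last statement take $\F=x_1I-\mat{A}(x_2)$, with $d_1=1$ and $d_2=d$.
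\end{proof}

\section{Conclusion}

We have shown that the determinant of a univariate polynomial matrix, over any commutative
ring, can be computed within the usual cost bound for one polynomial matrix product,
without divisions or tests. Over a field, and with randomization, the same holds in two
variables up to logarithmic factors. In three or more variables the cost is softly linear
in the size of the dense output.

Some questions remain in several variables. Algorithm~\ref{alg:field} does not certify its
answer, and we do not know a Las Vegas or deterministic algorithm of the same cost. The
division-free bound of Theorem~\ref{thm:ringmulti} is larger by a factor $n^{3-\omega}$ for
$r=2$ and by a factor $n$ for $r\ge3$. The first case to settle is the characteristic
polynomial of a matrix of degree $d$ over $\R[x]$, where our bound is $\bigO(n^{3}d)$ and
the natural goal is $\bigO(n^{\omega}d)$.

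\end{document}
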